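# The iteration count of the multilevel active set method for obstacle problems

Claude

*Autonomous unpublished manuscript*

**Key words:** primal-dual active set method, obstacle problem, nested iteration, mesh independence.
**AMS Subject Classification:** 65K15, 65N55, 90C20, 35R35.

**Abstract**

When the primal-dual active set method is started from the optimal active set of the next coarser grid, its iteration count appears to be independent of the mesh size $h$. We analyse this strategy for the finite difference membrane obstacle problem on a cube of dimension $d\ge2$, assuming smooth data, a smooth free boundary and positive contact pressure. The method converges linearly at a rate independent of $h$, and a fixed number of iterations per grid approximates the discrete solution to within $h^2$. Exact termination nevertheless takes at least $c\log\log(1/h)$ iterations, for every local interpolation of the active set. If the noncontact set is connected, a matching upper bound holds for almost every height of the obstacle when $d=2$, and also when $d=3$ and the free boundary has nonvanishing Gaussian curvature. Without the regularity assumptions, analytic data can force nearly $1/h$ iterations on infinitely many grids.

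## 1 Introduction

Let $\Omega=(0,1)^d$, $d\ge2$. We study the obstacle problem

$$(P)\qquad \min\ \frac12\int_\Omega|\nabla v|^2-\int_\Omega fv\quad\text{subject to } v\in H^1_0(\Omega),\ v\le\psi,$$

where $f,\psi\in C^\infty(\bar\Omega)$ and $\psi>0$ on $\partial\Omega$. The $(2d+1)$-point Laplacian $\Delta_h$ turns (P) into a convex quadratic problem with simple bounds, whose solution we call $v_h$.

Kunisch and Rendl [14] solve such quadratic problems by an infeasible active set method. For an obstacle problem for the plate they report 71 iterations on a $128\times128$ grid. When each grid inherits the optimal active set of the previous one, the counts on six successive grids are 6, 7, 10, 6, 7, 8. Multilevel initialization is also widely used for the membrane problem (P), see Hoppe [11], Kärkkäinen et al. [12], Gräser and Kornhuber [8], and Bueler and Farrell [4]. We ask whether it really makes the number of iterations independent of the mesh.

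For M-matrices the method terminates from every starting set, see Hintermüller et al. [9]. Bokanowski et al. [2] give an iteration bound that is linear in the number of unknowns. Hintermüller and Ulbrich [10] prove mesh independence for problems in which the method is a semismooth Newton method in function space. The obstacle problem is not of this kind. Starting from the full active set can take order $1/h$ iterations, because nodes are released one layer at a time. Papadopoulos and Hintermüller [17] recently studied this growth.

Other algorithms have stronger guarantees. For instance, Chen et al. [6] solve bound-constrained problems with a Laplacian matrix to high accuracy in nearly linear time. We know of no such result that bounds the iterations of the unmodified active set method with multilevel initialization.

To state our results, let $v$ solve (P) and put

$$u:=\psi-v,\qquad g:=f+\Delta\psi,\qquad K:=\{u=0\}.$$

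On the contact set $K$, the function $g$ is the contact pressure. We call (P) **regular** if $K$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$, and $g>0$ on $K$. Let $v^k$ be the iterates on the grid of size $h=2^{-j}$, and let $k_h$ be the number of linear systems solved on this grid until $v_h$ is found exactly. For regular problems and small $h$ we prove the following.

1. We have $\|v^k-v_h\|_\infty\le Cq^kh^2$, where $C$ and $q<1$ do not depend on $h$ (Theorem 4.2).
2. We have $k_h\ge c\log\log(1/h)$ for every local interpolation rule (Theorem 4.7).
3. Replace $\psi$ by $\psi+t$. For almost every $t$ for which the problem is regular and $\Omega\setminus K$ is connected, we have $k_h\le C\log\log(1/h)$ if $d=2$. The same holds for $d=3$ if $\Gamma$ has nonvanishing Gaussian curvature. In all dimensions $k_h\le C\log(1/h)$ for almost every such $t$ (Theorem 4.5).

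In the plane the typical count is therefore of exact order $\log\log(1/h)$. Proposition 4.8 shows that regularity cannot simply be dropped. Our proofs use the maximum principle, and they do not cover the plate.

Section 2 describes the algorithm. Section 3 studies the discrete solution near the free boundary, and Section 4 contains the iteration bounds.

**Notation:** We set $N:=1/h$ and $L:=\log N$. A node $x\in\{0,\dots,N\}^d$ represents the point $hx$, and $D$ is the set of interior nodes. The operator $P$ averages over the $2d$ neighbours, and $X_n$ is simple random walk. We write $a=a^+-a^-$ with $a^\pm:=\max(\pm a,0)$. The positive constants $c,C$ may depend on the data, on the interpolation rule and on a layer width $W$ where one occurs, but not on $h$ or $k$. In Sections 3 and 4, $h$ is small in terms of the same quantities. We use the discrete Harnack inequality [15]: if $\phi\ge0$ and $P\phi=\phi$ in a lattice ball, then $\phi$ varies by at most a constant factor on the concentric ball of half the radius.

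## 2 The Algorithm

Given $A_k\subseteq D$, the method computes $(v^k,s^k)$, with $v^k=0$ on the boundary, from

$$KKT(A_k)\qquad -\Delta_hv^k-f+s^k=0,\quad v^k=\psi\text{ on }A_k,\quad s^k=0\text{ on }D\setminus A_k.$$

It stops if $v^k\le\psi$ and $s^k\ge0$. Otherwise it continues with

$$A_{k+1}:=\{x\in D: v^k(x)>\psi(hx)\ \text{ or }\ s^k(x)>0\}.\tag{1}$$

The set $A_0$ is obtained from the final set $A^c$ of the grid $2h$, whose nodes we identify with the nodes in $2\mathbb Z^d$. We allow any **local interpolation rule**. This means that, for a fixed $R_0\ge\sqrt d$, membership of $x$ in $A_0$ depends only on $x\bmod2$ and on the pattern $\{w:|w|\le R_0,\ x+w\in A^c\}$. We also require that $x\in A_0$ if all points of $2\mathbb Z^d$ within distance $R_0$ of $x$ lie in $A^c$, and that $x\notin A_0$ if none does.

> **Multilevel Algorithm**
>
> Solve the problem on the coarsest grid.
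> **for** each finer grid:
>  interpolate the final set of the previous grid to obtain $A_0$;
>  **for** $k=0,1,\dots$: solve $KKT(A_k)$, stop if optimal, otherwise apply (1).

Table 1: The active set method with multilevel initialization

For the analysis we put $u_h:=\psi-v_h$ and $g_h:=f+\Delta_h\psi=g+O(h^2)$. The optimality conditions are

$$u_h\ge0,\qquad \Delta_hu_h\le g_h,\qquad u_h\,(g_h-\Delta_hu_h)=0.$$

They imply the comparison principle

$$\bar u\ge0,\quad\Delta_h\bar u\le g_h\text{ in }D,\quad \bar u\ge\psi\text{ on the boundary}\quad\Longrightarrow\quad u_h\le\bar u,\tag{2}$$

because $u_h-\bar u$ is subharmonic wherever it is positive. We define

$$U:=2dN^2u_h,\qquad m:=PU-g_h.$$

Then $U=m^+$ in $D$, and the optimal multiplier is $m^-$. We call $m(x)$ the **margin** of $x$. The scaled error and the set of wrongly active nodes are

$$e_k:=2dN^2(v^k-v_h),\qquad B_k:=A_k\cap\{m>0\}.$$

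The method stops exactly when $e_k=0$. If it is formally continued, the error remains zero.

**Lemma 2.1** *For all $k\ge0$ we have $e_k\ge0$ and*

$$e_k=m^+\text{ on }A_k,\qquad e_k=Pe_k+m^-\text{ on }D\setminus A_k,\qquad A_{k+1}=\{m<Pe_k\}.\tag{3}$$

*For $k\ge1$ we have $A_k\supseteq\{m<0\}$ and $\max e_k=\max_{B_k}m\le\max e_{k-1}$, where $\max\emptyset:=0$. The final set lies between $\{m<0\}$ and $\{m\le0\}$.*

**Proof.** Put $U_k:=U-e_k$. The function $PU_k-g_h=m-Pe_k$ equals $U_k$ off $A_k$. On $A_k$ it equals $-s^k$, and $U_k=0$ there. This gives (3). The maximum principle yields $e_k\ge0$, and hence $A_{k+1}\supseteq\{m<0\}$. For $k\ge1$ the function $e_k$ is therefore harmonic off $A_k$. The remaining claims follow from (3). ∎

This is the familiar interpretation of the method as policy iteration for an optimal stopping problem, compare [2].

## 3 The Discrete Free Boundary

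From here until the end of Section 4.3, (P) is regular. Fix $g_0\in(0,1]$ and a compact neighbourhood $\mathcal N\subset\Omega$ of $K$ on which $g_h\ge2g_0$. Let $\rho$ be a smooth 1-Lipschitz function that is negative in the interior of $K$, positive outside $K$, and equal to the signed distance near $\Gamma$. We write

$$\sigma(x):=N\rho(hx),\qquad \nu(x):=\nabla\rho(hx).$$

The function $u$ is $C^1$ across $\Gamma$ and smooth up to $\Gamma$ from outside. A smooth extension $\tilde u$ from the outside to $\mathcal N$ satisfies

$$\tilde u=\tfrac12g\rho^2+O(|\rho|^3),\qquad \Delta\tilde u=g+O((\rho^-)^2).\tag{4}$$

We put $\tilde U(x):=2dN^2\tilde u(hx)$.

### 3.1 Localization

The first lemma follows the classical route from a maximum norm estimate to the location of the discrete free boundary, see Baiocchi [1] and Brezzi and Caffarelli [3]. We give a proof because we need it without a logarithmic factor.

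**Lemma 3.1**

*(i) We have $|u_h-u|\le Ch^2$ on $\mathcal N$, and $|u_h-u|\le Ch^{1/2}$ everywhere.*

*(ii) There is $W_0\ge d$ such that $m\le-2g_0$ where $\sigma\le-W_0$, and $m>1$ where $\sigma\ge W_0$. Moreover $c(\sigma^+)^2-C\le m\le C(\sigma^+)^2+C$ in $D$. For each $W$ we have $|m-\tilde U|\le C$ at the nodes of $\mathcal N$ with $\sigma\ge-W$.*

*(iii) If $|\sigma(x)|\le W$ and $m(x)\ge-g_0$, then a path of bounded length leads from $x$ to a node with $\sigma>W$, and $m\ge g_0$ at all its nodes after $x$.*

**Proof.** (i) Let $r$ be the distance to the $(d-2)$-dimensional faces of $\Omega$. Since $|v|\le C\operatorname{dist}(\cdot,\partial\Omega)$, scaled Schauder estimates give $|D^4v|\le Cr^{-3}$ outside $K$. Hence

$$|\Delta_hu-g_h|\le Ch^2r^{-3}\quad\text{where }\rho\ge h.$$

For $r<2h$ this follows directly from $|v|\le Ch$. Where $\rho\le-h$ we have $\Delta_hu=0\le g_h$. Where $|\rho|<h$, the $i$-th second difference of $u$ is an average of $\partial_i^2u$, which is either $0$ or $g\nu_i^2+O(h)$. So $\Delta_hu\le g_h+Ch$ there.

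Let $\phi\ge0$ solve $-\Delta_h\phi=r^{-3}$ with zero boundary values. The function $b(p):=\sum_i\sqrt{p_i(1-p_i)}$ satisfies $-\Delta_hb\ge cr^{-3/2}\ge ch^{3/2}r^{-3}$, so $\phi\le Ch^{-3/2}$. Testing the equation with the eigenfunction $S(p):=\prod_i\sin\pi p_i\le Cr^2$ gives

$$h^d\sum\phi S\le Ch^d\sum r^{-1}\le C.$$

Since $\Delta_h\phi$ is bounded on compact subsets of $\Omega$, the Harnack inequality yields $\phi\le C$ on $\mathcal N$.

Define $\theta$ by $\theta(0)=\theta'(0)=0$, $\theta''=1/h$ on $[-2h,2h]$ and $\theta''=0$ elsewhere. Then $\Delta_h\theta(\rho)\ge ch^{-1}1_{|\rho|<h}-C$. For large $C_1$, the function $\beta:=C_1(1+\phi)-\theta(\rho)$ is nonnegative and

$$-\Delta_h\beta\ge r^{-3}+ch^{-1}1_{|\rho|<h}.$$

By (2), $u_h\le u+Ch^2\beta$. Conversely, $u_h-u+Ch^2(1+\phi)$ is superharmonic at the interior nodes with $\rho\ge h$, and nonnegative at all other nodes. It is therefore nonnegative, which proves (i).

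(ii) Suppose that $U(x)>0$ and that the lattice ball of radius $R+1$ about $x$ represents points of $K$. The function $U(y)-g_0|y-x|^2$ is strictly subharmonic at the nodes of this ball where it is positive. It is positive at $x$, and hence at some $y$ with $R\le|y-x|\le R+1$. Now (i) gives $g_0R^2\le U(y)\le C$. So $U$ vanishes beyond a bounded depth in $K$, and one layer deeper we have $m=-g_h$. The other claims follow from (i), (4), the bound $|m-U|\le|g_h|$, and $c(\rho^+)^2\le u\le C(\rho^+)^2$.

(iii) On $\mathcal N$ we have $PU\ge m+2g_0$. A node with margin at least $-g_0$ thus has a neighbour whose margin is larger by at least $2g_0$. Repeat this step and apply (ii). ∎

**Lemma 3.2** *Let $|\sigma(x)|\le W$ and $1\le R\le cN$. Start the walk at $x$, and let $T$ be the first time $n$ at which $\sigma(X_n)\le-W$ or $|X_n-x|\ge R$. Then*

$$\mathbb E\,T\le CR,\qquad \Pr(|X_T-x|\ge R)\le C/R.$$

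*Consequently, a walk that is stopped no later than its entry into $\{\sigma\le-W\}$ or the boundary has expected distance at most $CL$ from $x$.*

**Proof.** We may assume $R\ge2W+2$. Up to time $T$, the function $\hat\sigma:=\sigma+W+1$ takes values in $[0,2R]$. Also $(P-I)\hat\sigma=O(1/N)$ and $(P-I)\hat\sigma^2=1/d+O(R/N)$. Thus

$$F(y):=|y-x|^2+2d\,\hat\sigma(y)(2R-\hat\sigma(y))$$

satisfies $(P-I)F\le-\frac12$, $F(y)\ge|y-x|^2$ and $F(x)\le CR$. Optional stopping gives both bounds. For the last claim, sum the tail bound over $R\le\sqrt d\,N$, using its value at $cN$ for larger $R$. ∎

### 3.2 Margins of Nearby Nodes

Lemma 3.1 determines a margin only up to $O(1)$. Differences of margins can be determined far more accurately. We compare the solution with a translate of itself, a standard device in free boundary theory [5].

**Proposition 3.3** *Let $|\sigma(x)|\le W$, $|\sigma(x+z)|\le W$ and $m(x)\ge-g_0$. Then there is $a\in[c,C]$ such that*

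$$m(x+z)-m(x)=a\,z\cdot\nu(x)+O(|z|^2L/N).\tag{5}$$

**Proof.** Put $\delta:=z\cdot\nu(x)$. Taylor's formula gives

$$\sigma(y+z)-\sigma(y)=\delta+O\big((|z|^2+|z||y-x|)/N\big).\tag{6}$$

In particular $\delta=O(1+|z|^2/N)$, so (5) is trivial for $|z|>\sqrt N$. Let $0<|z|\le\sqrt N$ and $R:=N/(|z|L)$. We work with nodes $|y-x|\le R+1$, for which (6) is bounded.

Set $M(y):=m(y+z)-m(y)$. Since $U=m^+$, we have $U(y+z)-U(y)=\alpha(y)M(y)$ with $\alpha(y)\in[0,1]$. By Lemma 3.1 there is a constant $W'>W$ such that we may take $\alpha=1$ where $\sigma\ge W'$, and $\alpha=0$ where $\sigma\le-W'$. Put $V(y):=\tilde U(y+z)-\tilde U(y)$ and $G(y):=g_h(y+z)-g_h(y)$. Where $\sigma\ge-W'$, the definition of $m$ and (4) give

$$M=P(\alpha M)-G,\qquad V=PV-G+O(N^{-2}).\tag{7}$$

Start the walk at $x$, and kill it with probability $1-\alpha(y)$ whenever it arrives at a node $y$. Let $T$ be the first time at which it is killed or has distance at least $R$ from $x$. By (7),

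$$M(x)-V(x)=\mathbb E[(M-V)(X_T);\text{alive}]-\mathbb E[V(X_T);\text{killed}]+O(N^{-2}\,\mathbb ET).$$

Lemmas 3.1(ii) and 3.2 show that the first and last terms on the right are $O(1/R)$.

Killing occurs only where $|\sigma|\le W'+1$. At such nodes (4) and (6) give

$$V(y)=d\,g(hx)\,\delta\,(2\sigma(y)+\delta)+O\big((|z|^2+|z||y-x|)/N\big).$$

Since $\Pr(\text{alive})\le C/R$ and $\mathbb E|X_T-x|\le CL$, we obtain

$$M(x)=2d\,g(hx)\,b(x)\,\delta+O(|z|^2L/N),\qquad b(y):=\sigma(y)-\mathbb E_y[\sigma(X_T);\text{killed}].$$

Clearly $b(x)\le C$. It remains to show $b(x)\ge c$.

Let $b_+(y):=\mathbb E_y[\sigma(X_T)^+;\text{alive}]$. For $y$ at bounded distance from $x$, optional stopping for $\sigma$ and Lemma 3.2 yield

$$b(y)=b_+(y)+O(R/N+1/R)=b_+(y)+o(1).$$

Lemma 3.1(iii) provides a path of bounded length from $x$ to a node $y_*$ with $\sigma(y_*)\ge W'+1$. Then $b(y_*)\ge1$. At the nodes $y$ of this path after $x$ we have $m(y)\ge g_0$ and $m(y+z)\ge-C$, so we may take $\alpha(y)\ge c$. The walk therefore follows the path and survives with probability at least $c$. Hence $b_+(x)\ge c\,b_+(y_*)$, and $b(x)\ge c$. ∎

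## 4 Convergence Analysis

### 4.1 A Mesh Independent Rate

Let $m^c$ denote the margin on the grid $2h$. In this subsection we use only that

$$\{m^c<0\}\subseteq A^c\subseteq\{m^c\le1\}.\tag{8}$$

The next lemma says that each wrongly active node has a predecessor with a larger margin, and that a distant predecessor has a much larger one.

**Lemma 4.1** *Under (8) we have $\max e_0\le C$. Moreover, there is $c_0>0$ such that for each $k\ge1$ and $x\in B_{k+1}$, some $y\in B_k$ satisfies*

$$m(y)\ge\big(1+c_0+c_0|y-x|/L\big)\,m(x).\tag{9}$$

**Proof.** Lemma 3.1(ii) on the coarse grid gives $\{\sigma\le-W_1\}\subseteq A_0\subseteq\{\sigma\le W_1\}$ with $W_1:=2W_0+R_0$. So $e_0\le C$ on $A_0$. Off $A_0$, the source term $m^-$ in (3) is bounded and supported in $\{|\sigma|\le W_1\}$. From any node of this layer, the walk enters $A_0$ within $C$ steps with probability at least $c$. The expected number of visits to the layer before that entry is thus bounded, and $e_0\le C$.

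Let $x\in B_{k+1}$. By Lemma 2.1 we have $0<m(x)\le C$, and hence $|\sigma(x)|\le C$. Stop the walk from $x$ at the first time $T\ge1$ at which it lies in $A_k$ or on the boundary. By (3),

$$m(x)<Pe_k(x)=\mathbb EY,\qquad Y:=m(X_T)\,1_{X_T\in B_k}.\tag{10}$$

Since $A_k\supseteq\{\sigma\le-W_0\}$, Lemma 3.2 gives $\mathbb E|X_T-x|\le CL$.

Choose a unit lattice vector $w$ with $w\cdot\nu(x)\le-1/\sqrt d$. The ray $x+w,x+2w,\dots$ reaches $\{\sigma\le-W_0\}$ after boundedly many steps. By (5), its nodes up to that point have margin at most $m(x)-c$. So with probability at least $c$ we have

$$Y\le(m(x)-c)^+\le(1-c')\,m(x).$$

If (9) failed for all $y\in B_k$, we would obtain $\mathbb EY\le(1-c''+Cc_0)\,m(x)$. For small $c_0$ this contradicts (10). ∎

**Theorem 4.2** *Let (P) be regular and the interpolation rule local. There are $q<1$, $C$ and $h_0>0$ such that*

$$\|v^k-v_h\|_\infty\le Cq^kh^2\qquad\text{for all }h\le h_0,\ k\ge0.$$

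*There is also a number $k_0$ with the following property. Solve the grids with $h\ge h_0$ exactly. On each finer grid stop at $k=k_0$ and pass on $A_{k_0}$. Then $\|v^{k_0}-v_h\|_\infty\le h^2$ on all finer grids.*

**Proof.** Under (8), Lemmas 2.1 and 4.1 give $\max e_k\le Cq^k$ with $q=1/(1+c_0)$. An exactly solved coarse grid satisfies (8). Choose $k_0\ge1$ with $Cq^{k_0}\le1$. Then $\{m<0\}\subseteq A_{k_0}\subseteq\{m\le1\}$, which is (8) for the next grid. The second claim follows by induction. ∎

### 4.2 The Upper Bound

If $x_0\in B_k$, repeated use of Lemma 4.1 produces a **chain** $x_0,x_1,\dots,x_{k-1}$ with $x_i\in B_{k-i}$. Its margins $\mu_i:=m(x_i)$ and steps $z_i:=x_i-x_{i-1}\ne0$ satisfy

$$\big(1+c_0+c_0|z_i|/L\big)\mu_{i-1}\le\mu_i\le C.\tag{11}$$

Call step $i$ **resolved** if $\mu_i\ge(|z_i|L)^{-5}/N$. By (5), a long chain would give short integer vectors whose normal components have very different sizes. Linear dependence rules this out.

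**Lemma 4.3** *A chain has at most $C\log L$ resolved steps.*

**Proof.** Let $r\ge L^4$. We first show that there are no indices $i_0<\dots<i_d$ with

$$|z_{i_l}|\le r\ \ (0\le l\le d),\qquad \mu_{i_0}\ge r^3/N,\qquad \mu_{i_{l+1}}\ge r^{d+1}\mu_{i_l}\ \ (0\le l<d).\tag{12}$$

Suppose there are. By (11) we have $\mu_i-\mu_{i-1}\ge c\mu_i$ and $|z_i|\le CL(\mu_i-\mu_{i-1})/\mu_{i-1}$. Summation gives

$$|x_{i-1}-x_{i_0}|\le r+CL\mu_i/\mu_{i_0}\qquad(i\ge i_0).$$

Put $\bar\nu:=\nu(x_{i_0})$. For $i\in\{i_0,\dots,i_d\}$, formula (5) and the bound $|\nu(x)-\nu(y)|\le C|x-y|/N$ yield

$$z_i\cdot\bar\nu=\frac{\mu_i-\mu_{i-1}}{a_i}+O\Big(\frac{r^2L}{N}+\frac{rL\mu_i}{N\mu_{i_0}}\Big),\qquad a_i\in[c,C].$$

By (12) the error term is $O(\mu_iL/r)$. Therefore

$$c\mu_i\le z_i\cdot\bar\nu\le C\mu_i\qquad(i=i_0,\dots,i_d).$$

By Cramer's rule and Hadamard's inequality, the $d+1$ vectors $z_{i_l}$ satisfy a nontrivial integer relation with coefficients of modulus at most $r^d$. Let $l$ be the last index with a nonzero coefficient. The scalar product of the relation with $\bar\nu$ gives

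$$c\mu_{i_l}\le Cr^d\sum_{l'<l}\mu_{i_{l'}}\le C\mu_{i_l}/r,$$

which is false for small $h$. So (12) is impossible.

Now let $r_0:=L^4$ and $r_{j+1}:=r_j^2$. Assign each resolved step to the least $j$ with $|z_i|\le r_j$. There are $O(\log L)$ classes. By (11), a step of class $j$ multiplies the margin by at least $r_j^{1/n_j}$, where $n_0=\lceil C\log L\rceil$ and $n_j=4$ for $j\ge1$.

The first step of class $j$ ends with margin at least $r_j^{-7}/N$. After $10n_j$ more steps of this class, the margin is at least $r_j^3/N$. Each further $(d+1)n_j$ steps of the class multiply it by at least $r_j^{d+1}$. Since (12) is impossible, class $j$ has $O(n_j)$ steps. Summation over $j$ proves the lemma. ∎

We next show that for a typical obstacle all steps are resolved. Replace $\psi$ by $\psi+t$, which leaves $g$ and $g_h$ unchanged, and indicate the dependence on $t$ by a subscript. Let $\mathcal T$ be the set of $t$ for which $\psi+t>0$ on $\partial\Omega$, the problem is regular, and $\Omega\setminus K_t$ is connected.

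**Lemma 4.4** *For almost every $t\in\mathcal T$, the following holds for all small $h=2^{-j}$.*

*(i) No node has $0<m\le N^{1-d}L^{-5}$.*

*(ii) If $d=3$ and $\Gamma_t$ has nonvanishing Gaussian curvature, no two distinct nodes $x,x+z$ both have margins in $(0,(|z|L)^{-5}/N]$.*

**Proof.** Split $\mathcal T$ into countably many bounded sets on each of which all constants below are uniform. These include the threshold for $h$, the geometry of $\Gamma_t$, and finitely many derivatives of $\rho_t$ and $\tilde u_t$. Fix one such set $\mathcal T'$. We show that the exceptional $t\in\mathcal T'$ for the grid $h$ have outer measure $O(L^{-4})$. The Borel–Cantelli lemma then applies.

(i) Let $t\in\mathcal T'$ and $t'>t$. By (2), $Z:=U_{t'}-U_t\ge0$, so $m_{t'}-m_t=PZ\ge0$. The function $Z$ is harmonic on $\{m_t>0\}$ and equals $2dN^2(t'-t)$ on the boundary.

Let $H$ be harmonic in $\Omega\setminus K_t$, with values $0$ on $\Gamma_t$ and $1$ on $\partial\Omega$. It is smooth up to $\Gamma_t$, and up to $\partial\Omega$ by reflection. Connectedness and Hopf's lemma give $H\ge c\rho_t$. The discrete maximum principle on $\{\sigma_t\ge W_0\}$ yields

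$$Z\ge2dN^2(t'-t)(H-Ch)\ge N(t'-t)(c\sigma_t-C).$$

Following the path of Lemma 3.1(iii), we conclude that

$$m_{t'}(x)-m_t(x)\ge cN(t'-t)\qquad\text{if }0<m_t(x)\le1.$$

For every node $x$ and $\varepsilon\le1$ it follows that

$$\operatorname{diam}\{t\in\mathcal T':0<m_t(x)\le\varepsilon\}\le C\varepsilon/N.\tag{13}$$

Summing over at most $N^d$ nodes proves (i).

(ii) Let $t\le t'$ lie in $\mathcal T'$, with $\tau:=t'-t\le h$. We claim that

$$0\le\rho_{t'}\le C\tau,\qquad \nabla\rho_{t'}=\pm\nabla\rho_t+O(\tau)\qquad\text{on }\Gamma_t.\tag{14}$$

The function $\omega:=u_{t'}-u_t$ satisfies $0\le\omega\le\tau$ and is harmonic outside $K_t$. Hence $\rho_{t'}\ge0$ on $\Gamma_t$, and $\eta:=\max_{\Gamma_t}\rho_{t'}\le C\sqrt\tau$. Interpolation between $C^0$ and $C^{12}$ gives $\|\rho_{t'}\|_{C^3(\Gamma_t)}\le C\eta^{3/4}$. On $\Gamma_t$, $\omega$ is a smooth multiple of $\rho_{t'}^2$. The boundary Schauder estimate thus gives

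$$|\nabla\omega|+|D^2\omega|\le C(\tau+\eta^{3/2})\quad\text{on }\Gamma_t.$$

By (4) we have $|\nabla\omega|\ge c\rho_{t'}$ there, so $\eta\le C\tau$. Also $D^2\omega=g\,(\nabla\rho_{t'}\nabla\rho_{t'}^T-\nabla\rho_t\nabla\rho_t^T)+O(\eta)$ on $\Gamma_t$. This proves (14).

Cover $\mathcal T'$ by $O(N)$ intervals of length $h$, and fix one interval and one $z$. For each node $x$ that forms a forbidden pair with $x+z$ at some $t\in\mathcal T'$ in this interval, choose one such $t$. Let $t'$ be the largest value chosen. By (5) and (14), all these nodes satisfy

$$|\sigma_{t'}(x)|\le C,\qquad |z\cdot\nu_{t'}(x)|\le C|z|^2L/N.$$

The Gauss map of $\Gamma_{t'}$ is a local diffeomorphism. So the part of $\Gamma_{t'}$ where $|z\cdot\nabla\rho_{t'}|\le\delta|z|$ has area $O(\delta)$, and there are at most $C|z|LN$ such nodes. By (13), the exceptional set has outer measure at most

$$C\sum_{z\in\mathbb Z^3\setminus\{0\}}N\cdot|z|LN\cdot\frac{(|z|L)^{-5}}{N^2}\le CL^{-4}.\qquad∎$$

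**Theorem 4.5** *Let the interpolation rule be local.*

*(a) For every regular problem and all small $h$, we have $\|v^k-v_h\|_\infty\le h^3$ whenever $k\ge C\log\log(1/h)$.*

*(b) For almost every $t\in\mathcal T$ there is $C$ such that, for all small $h$,*

$$k_h\le C\log\log(1/h)$$

*if $d=2$, or if $d=3$ and $\Gamma_t$ has nonvanishing Gaussian curvature. For almost every $t\in\mathcal T$ and every $d\ge2$, we have $k_h\le C\log(1/h)$ for all small $h$.*

**Proof.** If $B_k$ contains a node with margin at least $1/N$, then all $k-1$ steps of its chain are resolved. Lemmas 4.3 and 2.1 give (a).

In the first two cases of (b), Lemma 4.4 shows that every step of every chain is resolved. So $B_k=\emptyset$ for $k\ge C\log L$. The last claim follows from $\max_{B_k}m\le Cq^k$ and Lemma 4.4(i). ∎

### 4.3 The Lower Bound

Let $\nu^*:=(\sqrt2,1,0,\dots,0)/\sqrt3$, and let $p^*$ maximize $p\cdot\nu^*$ over $K$. Then $p^*\in\Gamma$ and $\nabla\rho(p^*)=\nu^*$. The **patch** consists of the nodes within distance $N^{1/4}$ of $Np^*$. The **inner patch** has half this radius.

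On the patch we have $\sigma(x)=(x-Np^*)\cdot\nu^*+O(N^{-1/2})$. For nodes $x,y$ of the patch in a fixed layer $\{|\sigma|\le W\}$, with $m(x)\ge-g_0$, formula (5) becomes

$$m(y)-m(x)=a\,(y-x)\cdot\nu^*+O(N^{-1/3}),\qquad a\in[c,C].\tag{15}$$

The same holds for $m^c$ at coarse nodes. Expanding the powers of $\sqrt2-1$ shows that for each $\eta\in(0,1]$ there is

$$z\in2\mathbb Z^d\quad\text{with}\quad |z|\le C/\eta,\qquad \eta\le z\cdot\nu^*\le3\eta.\tag{16}$$

**Lemma 4.6** *Let $x$ lie in the inner patch, and let $N^{-1/10}\le\varepsilon\le g_0$.*

*(i) If $|\sigma(x)|\le W_0$, there is a node $y$ with $|y-x|\le C\varepsilon^{-2}$ and $\varepsilon/2\le m(y)\le\varepsilon$. The parity of its first coordinate may be prescribed.*

*(ii) If $|m(x)|\le g_0$, $|m(y)|\le g_0$ and $|y-x|\le\ell$, where $2\le\ell=O(N^{1/5})$, then for all $k\ge0$,*

$$Pe_k(x)\ge c\,\ell^{-C}\min(e_k(y),g_0).$$

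**Proof.** (i) Choose a node $x'$ of the required parity, at bounded distance from $x$, with $\sigma(x')\ge W_0$. Take $z$ from (16) with $\eta=c\varepsilon$, and consider $x',x'-z,x'-2z,\dots$. The margin starts above $1$. After $O(1/\varepsilon)$ steps we have $\sigma\le-W_0$, and the margin is negative. By (15), a step from a node with positive margin changes the margin by at most $\varepsilon/2$. Let $y$ be the first node with margin at most $\varepsilon$.

(ii) By (3), $\hat e:=\min(e_k,g_0)$ is nonnegative and satisfies $\hat e\ge P\hat e$ on $\{m\ge g_0\}$. This set contains the part $\mathcal H$ of the patch where $(\,\cdot-Np^*)\cdot\nu^*\ge W_0+1$. Lemma 3.1(iii) joins $x$ and $y$ to nodes $x',y'\in\mathcal H$ by paths of bounded length. Thus $Pe_k(x)\ge c\,\hat e(x')$ and $\hat e(y')\ge c\,\hat e(y)$.

Furthermore $\hat e(x')\ge\pi(x')\,\hat e(y')$, where $\pi$ is the probability of hitting $y'$ before leaving $\mathcal H$. The function $\pi$ is harmonic in $\mathcal H\setminus\{y'\}$. Go from $y'$ a distance $C\ell$ in the first coordinate direction, cross over to the parallel ray through $x'$, and return along it to $x'$. Apart from boundedly many single steps at its ends, this route is covered by $O(\log\ell)$ overlapping balls whose doubles lie in $\mathcal H\setminus\{y'\}$. The Harnack inequality gives $\pi(x')\ge c\ell^{-C}$. ∎

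**Theorem 4.7** *Let $d\ge2$, let (P) be regular, and let the interpolation rule be local. Then for all small $h$,*

$$k_h\ge c\log\log(1/h).$$

**Proof.** We first show that the interpolation makes mistakes throughout the inner patch. Let $x$ lie in it, with $|m(x)|\le g_0$, and let $\varepsilon$ be a small constant. Lemma 4.6(i) gives nodes $y,y'$ near $x$ with margins in $[\varepsilon/2,\varepsilon]$ and with first coordinates of different parity. By (15) and (16) there is $z\in2\mathbb Z^d$, with $|z|\le C/\varepsilon$ and $z\cdot\nu^*=O(\varepsilon)$, such that $y-z$ and $y'-z$ have margins in $[-C\varepsilon,-\varepsilon]$.

Suppose that $A_0$ classifies these four nodes correctly. Then the rule sees different patterns at $y$ and $y-z$. So for some $|w|\le R_0$, exactly one of the coarse nodes $y+w$ and $y+w-z$ lies in $A^c$. By Lemma 2.1 and (15), the other one has coarse margin in $[0,C\varepsilon]$. The same holds for $y'$ with some $w'$. Applying (15) on both grids gives

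$$(y+w-y'-w')\cdot\nu^*=O(\varepsilon),\qquad (y-y')\cdot\nu^*=O(\varepsilon).$$

Hence $(w-w')\cdot\nu^*=O(\varepsilon)$. But $w-w'$ belongs to a fixed finite set and has an odd first coordinate. As $\sqrt2$ is irrational, this is impossible for small $\varepsilon$.

One of the four nodes is therefore misclassified, and (3) gives $e_0\ge|m|\ge\varepsilon/2$ there. By Lemma 4.6(ii), $Pe_0(x)>\varepsilon_1$ for a constant $\varepsilon_1\in(0,g_0/2]$.

For $1\le k\le L$, let $S_k$ be the set of nodes within distance $(\frac12-\frac k{4L})N^{1/4}$ of $Np^*$. Put $\varepsilon_{k+1}:=\varepsilon_k^\gamma$, where $\gamma$ is a large constant. We claim that, as long as $\varepsilon_k\ge N^{-1/10}$,

$$\{x\in S_k:0\le m(x)\le\varepsilon_k\}\subseteq A_k.\tag{17}$$

For $k=1$ this follows from (3) and the bound just proved. Assume (17), and let $x\in S_{k+1}$ with $0\le m(x)\le\varepsilon_{k+1}$. Lemma 4.6(i) gives a node $y$ within distance $C\varepsilon_k^{-2}\le CN^{1/5}$ of $x$ whose margin lies in $[\varepsilon_k/2,\varepsilon_k]$. This node lies in $S_k$, hence in $A_k$, and so $e_k(y)\ge\varepsilon_k/2$. Lemma 4.6(ii) yields

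$$Pe_k(x)\ge c\,\varepsilon_k^{C}>\varepsilon_{k+1}$$

if $\gamma$ is large enough. Thus $x\in A_{k+1}$, which proves (17).

By Lemma 4.6(i), applied to the node nearest to $Np^*$, the left side of (17) contains a node with positive margin. So $B_k\ne\emptyset$ as long as $\varepsilon_1^{\gamma^{k-1}}\ge N^{-1/10}$, and hence for all $1\le k\le c\log L$. ∎

### 4.4 A Degenerate Problem

Without regularity, multilevel initialization can lose almost all of its advantage.

**Proposition 4.8** *For each $\eta\in(0,1)$ there are analytic $f$ and $\psi$ such that, for every local interpolation rule, $k_h\ge h^{-1+\eta}$ on infinitely many grids.*

**Proof.** Choose an integer $n\ge2$ with $2/(2n-1)<\eta$. Let $p_0$ be the centre of $\Omega$, let $S(p)=\prod_i\sin\pi p_i$, and put

$$f:=d\pi^2S,\qquad \psi:=S+|p-p_0|^{2n}.$$

We have $-\Delta_h((1+\varepsilon)S)=f$ for a number $\varepsilon$ with $ch^2\le\varepsilon\le Ch^2$. The function $\chi:=|p-p_0|^{2n}-\varepsilon S$ equals $\psi$ on $\partial\Omega$ and satisfies $\Delta_h\chi=g_h$. It is strictly convex for small $h$, because $-S$ is strictly convex near $p_0$ and the first term dominates elsewhere. In particular $g_h>0$.

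Let $\lambda$ be the tangent plane of $\chi$ at a grid point within distance $ch^{2/(2n-1)}$ of $p_0$. Then $\lambda\le0$ on $\bar\Omega$. By (2) we have $u_h\le\chi-\lambda$, so $u_h$ vanishes at this point. Conversely, $u_h\ge\chi$ by the maximum principle, so contact is possible only where $|p-p_0|^{2n}\le\varepsilon$.

Let $a_h$ be the distance from $p_0$ to the nearest grid point outside the final active set. Since $g_h>0$, the preceding paragraph shows that

$$a_h\ge ch^{2/(2n-1)},\qquad a_h\to0.$$

An active node whose neighbours are all active has $s^k=g_h>0$ and stays active. Therefore $a_{2h}-a_h\le(k_h+R_0)h$. If $k_h\le h^{-1+\eta}$ held on all fine grids, summation over the grids finer than $h$ would give $a_h\le Ch^\eta$. This contradicts the choice of $n$. ∎

**Remark 4.9** We add two comments on the hypotheses.

1. If $g\ge0$ in $\Omega$, then $\Omega\setminus K$ is connected. Indeed, on a component away from $\partial\Omega$ the function $u$ would be positive and subharmonic with zero boundary values.

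2. Suppose that $g$ is a positive constant, as for a flat obstacle under uniform load. For almost every admissible $t$ the free boundary then has no singular points. This is due to Monneau [16] for $d=2$, and to Figalli, Ros-Oton and Serra [7] for $d\le4$. A free boundary without singular points is smooth [5, 13]. For such data in the plane, Theorems 4.5 and 4.7 therefore give

$$c\log\log(1/h)\le k_h\le C\log\log(1/h)$$

for all small $h$ and almost every $t$ such that $\psi+t>0$ on $\partial\Omega$ and contact occurs. No assumption on the free boundary is needed in this case.

## 5 Discussion

For regular membrane problems, multilevel initialization makes the active set method mesh independent if one asks for accuracy $h^2$. It does not make exact termination mesh independent, and no local interpolation rule can. The obstruction is arithmetic. Where the free boundary has a badly approximable slope, there are nodes with very small margins, and one iteration can at best raise the size of the unresolved margins to a fixed power. The resulting growth $\log\log(1/h)$ is so slow that it would look constant in a table of iteration counts.

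We have not proved the matching upper bound for $d\ge4$, or for $d=3$ without the curvature condition. The plate problem of [14] also remains open. There the error of the iterates need not have a sign, so that already Lemma 2.1 would need a substitute.
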